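# Iterated recycling and an approximate Bertsimas–Sim theorem for many uncertain constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust 0/1 problem with one uncertainty budget reduces to a linear number of nominal problems. With many uncertain constraints, or many budgets in one uncertainty set, the known reductions are exponential in the number $M$ of budgets. We study what is needed when the budgets may be lowered by a factor $1-\varepsilon$. Suppose that the $n$ binary variables with uncertain coefficients sum to at most $k$ and that all budgets are at least $\Gamma$. Put $R=k\ln(en/k)/(\varepsilon^2\Gamma)$.

We first combine the recycled inequalities of Büsing, Gersing and Koster with disjunctive lifting. Iterating this rule converges to the convex hull of their bilinear formulation. Every $O(R)$ rounds halve the gap to the bilinear bound for the lowered budgets, regardless of $M$. We then show that $(2M)^{O(R)}$ nominal problems yield a solution that costs at most the robust optimum and is robust for the lowered budgets. The resulting formulation has an optimal exponent, up to a constant factor, among all linear and semidefinite formulations, provided that $\varepsilon$ is small, $M\ge R^2$ and $2^{1/\varepsilon^2}\log_2M\le\Gamma\le k/8$. Finally, for one classical budget per constraint, a randomized algorithm computes the bilinear bound, up to scaling the deviations by $1-\varepsilon$, with $2^{O(R)}$ linear programs. For fixed $\varepsilon$, this is polynomial whenever the budgets are a constant fraction of $k$.

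**Keywords** Robust optimization · Budgeted uncertainty · Cutting planes · Extended formulations · Approximation schemes

**Mathematics Subject Classification** 90C11 · 90C17 · 90C27 · 90C57

## 1 Introduction

Budgeted uncertainty protects a solution against deviations in a limited number of coefficients [1]. Much of its appeal for 0/1 problems comes from a theorem of Bertsimas and Sim [2]: if only the objective is uncertain, then $n+1$ nominal problems suffice. Atamtürk [3] gave a polyhedral counterpart, namely an extended formulation that loses no strength compared to the nominal one. Büsing, Gersing and Koster [4] recover part of this strength without further variables, by *recycling* valid knapsack inequalities.

The authors of [4] observe that recycling also applies to uncertain constraints, where an inequality derived from one constraint can be recycled for another. They leave this interplay open, as well as the extension to other uncertainty sets. Behind both questions lies a basic one: how much of the theory for a single budget survives when there are many?

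We consider the problem

$$
\text{(ROB)}\qquad
\begin{aligned}
\min\ & c^\top x\\
\text{s.t. }& a_j^\top x+\max_{u\in\mathcal U_j}\sum_{i\in[n]}\hat a_{ji}u_ix_i\le b_j&&\forall j\in[m]\\
& x\in\mathcal P,\quad x_1,\dots,x_n\in\{0,1\},
\end{aligned}
$$

with deviations $\hat a_{ji}\ge0$ and a polytope $\mathcal P\subseteq[0,1]^n\times\mathbb R^{n'}$. The last $n'$ variables have certain coefficients and may be continuous or integer. The entries of $a_j$, $b$ and $c$ are arbitrary, and an uncertain objective can be written as a further constraint. The uncertainty sets are

$$
\mathcal U_j=\Big\{u\in[0,1]^n\ \Big|\ \sum_{i\in[n]}d_{\ell i}u_i\le\Gamma_\ell\ \ \forall \ell\in B_j\Big\},
$$

where $B_1,\dots,B_m$ partition $[M]$, $d_{\ell i}\in[0,1]$ and $\Gamma_\ell>0$. We call the budgets *classical* if $B_j=\{j\}$ and $d\equiv1$, which is the model of [1]. We write $x(S)=\sum_{i\in S}x_i$ and $t^+=\max\{t,0\}$. Vectors in $\mathbb R^n$ are padded with zeros when multiplied with $x$.

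For $\varepsilon\in[0,1)$ and $x_1,\dots,x_n\ge0$, define

$$
F_j^\varepsilon(x)=\max\Big\{\sum_{i\in[n]}\hat a_{ji}u_ix_i\ \Big|\ u\in[0,1]^n,\ \sum_{i\in[n]}d_{\ell i}u_ix_i\le(1-\varepsilon)\Gamma_\ell\ \ \forall\ell\in B_j\Big\}.\tag{1}
$$

For binary $x$, this is the worst-case deviation when the budgets are lowered by the factor $1-\varepsilon$. We omit $\varepsilon$ from the notation when it is zero. Scaling $u$ shows $(1-\varepsilon)F_j\le F_j^\varepsilon\le F_j$. By LP duality, $F_j^\varepsilon(x)=\min_{z\ge0}L_j^\varepsilon(z,x)$, where

$$
L_j^\varepsilon(z,x)=(1-\varepsilon)\sum_{\ell\in B_j}\Gamma_\ell z_\ell+\sum_{i\in[n]}\Big(\hat a_{ji}-\sum_{\ell\in B_j}d_{\ell i}z_\ell\Big)^+x_i.\tag{2}
$$

Each $z\in\mathbb R^M_{\ge0}$ thus defines a *nominal problem* without uncertainty. We denote its linear relaxation, and the union of all these relaxations, by

$$
\mathcal P_\varepsilon^{\rm NOM}(z)=\{x\in\mathcal P\mid a_j^\top x+L_j^\varepsilon(z,x)\le b_j\ \forall j\in[m]\},\qquad
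\mathcal P_\varepsilon^{\rm BIL}=\bigcup_{z\ge0}\mathcal P_\varepsilon^{\rm NOM}(z).
$$

The minimum of (2) is attained at a vertex of a hyperplane arrangement that does not depend on $x$. Hence finitely many $z$ suffice and $\mathcal P^{\rm BIL}_\varepsilon$ is compact. For classical budgets, there are up to $(n+1)^m$ such vectors.

For classical budgets, $\mathcal P^{\rm BIL}$ is the projection of the *bilinear formulation* of [4, 5], with constraints $p_{ji}+x_iz_j\ge\hat a_{ji}x_i$. Its convex hull is the analog of Atamtürk's formulation: any remaining integrality gap is a gap of the nominal problems. We call $v_\varepsilon^{\rm BIL}=\min\{c^\top x\mid x\in\mathcal P_\varepsilon^{\rm BIL}\}$ the *bilinear bound*. Recycling valid inequalities does not always reach it.

**Example 1** Let $\Gamma$ be a positive integer and $n=2\Gamma m$. Partition $[n]$ into sets $S_1,\dots,S_m$ of size $2\Gamma$ and put $\xi_j=x(S_j)/(2\Gamma)$. Constraint $j$ involves only the variables in $S_j$, each with nominal coefficient $-1/2$ and deviation $1$. It has the classical budget $\Gamma$ and $b_j=0$. It therefore reads $\min\{\Gamma,x(S_j)\}\le x(S_j)/2$, which means $\xi_j\in\{0,1\}$. We maximize a continuous variable $s$ over

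$$
\mathcal P=\Big\{(x,s)\ \Big|\ x\in[0,1]^n,\ 0\le s\le\sum_{j\in[m]}\min\{\xi_j,1-\xi_j\}\Big\}.
$$

The robust optimum and the bilinear bound are zero. However, $x\equiv1/2$ is the midpoint of two feasible solutions and allows $s=m/2$. No valid inequality in the variables $(x,p,z)$ improves this bound.

Several extensions of the Bertsimas–Sim theorem are known. Álvarez-Miranda et al. [6] and Goetzmann et al. [7] treat a few uncertain constraints. Poss [8] treats uncertainty sets with several knapsack constraints, and Goerigk and Lendl [9] study local budgets. These general reductions are exponential in the number of budgets. Ben-Tal et al. [10] use online learning to solve convex robust problems with a nominal oracle. Applied to ROB, their approach addresses the usual continuous relaxation, whereas $\mathcal P^{\rm BIL}$ is not convex.

**Contribution**

Throughout, let $\varepsilon\in(0,1)$, let $x([n])\le k$ be valid for $\mathcal P$, where $1\le k\le n$, and let $0<\Gamma\le k$ be a lower bound on all budgets. Put

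$$
H=k\ln\frac{en}{k}\le n,\qquad R=\frac{H}{\varepsilon^2\Gamma}.
$$

We prove four results.

- Iterated recycling with disjunctive lifting converges to $\operatorname{conv}(\mathcal P^{\rm BIL})$. Every $\lceil24R\rceil$ rounds close at least half of the remaining gap to $v_\varepsilon^{\rm BIL}$ (Theorem 1).
- A list of at most $(2M)^{24R+1}$ nominal problems covers all feasible solutions of ROB and admits only solutions that are robust for the lowered budgets (Theorem 2).
- For small $\varepsilon$, $M\ge R^2$ and $2^{1/\varepsilon^2}\log_2M\le\Gamma\le k/8$, such a list needs $M^{\Omega(R)}$ members in the worst case. The same bound holds for the size of every equally strong linear or semidefinite formulation (Theorem 3).
- For classical budgets, a randomized algorithm computes the bilinear bound, up to scaling the deviations by $1-\varepsilon$, with $2^{O(R)}$ linear programs. This number does not depend on $m$ (Theorem 4).

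For fixed $\varepsilon$ and $M\ge2$, we obtain the following counts.

| Budgets | Nominal problems (Theorem 2) | Linear programs (Theorem 4) |
|---|---|---|
| $\Gamma=\Omega(n)$ | $M^{O(1)}$ | $O(1)$ |
| $\Gamma=\Omega(k)$ | $M^{O(\log n)}$ | $n^{O(1)}$ |
| $\Gamma=\Omega(\sqrt{n\log M})$ | $2^{O(\sqrt{n\log M})}$ | $2^{O(\sqrt{n/\log M})}$ |

The second row contains the budgets of about half the solution size that are chosen in [4] to obtain hard instances. The third contains the budgets for which the probability bound $\exp(-\Gamma^2/(2n))$ of [1] protects all constraints at once.

The proofs use several known ideas. Lemma 2 is a variant of Everett's theorem on Lagrange multipliers [11]. Correcting a reference point by multiplicative updates goes back to Littlestone [12], and our use is close to that of Hardt and Rothblum [13]. Related reductions by sampling are known for dense problems [14], online linear programs [15] and bilinear programs [16]. The potential argument in Theorem 1 is that of correlation rounding [17, 18]. Convergence in the limit is known for other convexification procedures [19, 20]. Our bound for general formulations is a reduction from a recent theorem of Pelleriti and Pokutta [21].

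**Outline**

Section 2 defines the lifted rule, and Sect. 3 provides two lemmas on reference points. Section 4 analyzes the iterated closure. Section 5 contains the reduction to nominal problems, and Sect. 6 the matching lower bounds. Section 7 presents the randomized algorithm.

## 2 Recycling inequalities that are not valid

Choose a vector $u_j\in[0,1]^n$ for every constraint $j$. It need not belong to $\mathcal U_j$. For $\ell\in B_j$, put $w_\ell=(d_{\ell i}u_{ji})_{i\in[n]}$. We pair the knapsack inequalities

$$
w_\ell^\top x\le\Gamma_\ell\qquad\forall\ell\in B_j\tag{3}
$$

with the *recycled inequality*

$$
a_j^\top x+\sum_{i\in[n]}\hat a_{ji}u_{ji}x_i\le b_j.\tag{4}
$$

**Proposition 1** *Every $x\in\mathcal P^{\rm BIL}$ that satisfies (3) also satisfies (4).*

*Proof* By (3), the vector $u_j$ is feasible in (1) for $\varepsilon=0$. Hence the left-hand side of (4) is at most $a_j^\top x+F_j(x)\le b_j$. □

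For a classical budget, this is the rule of [4, Theorem 2] after eliminating $p$ and $z$. That rule turns $u_j^\top x\le\Gamma_j$ into $\Gamma_jz_j+\sum_iu_{ji}p_{ji}\ge\sum_iu_{ji}\hat a_{ji}x_i$, and the robust constraint $a_j^\top x+\Gamma_jz_j+\sum_ip_{ji}\le b_j$ then gives (4).

In [4, Sect. 5], a knapsack inequality that holds only on a face is recycled on that face and then lifted. We apply the same idea to the whole region in which (3) holds, and lift by a disjunction in the sense of Balas [22]. For $u=(u_1,\dots,u_m)$, let

$$
T(u)=\{x\mid x\text{ satisfies (4) for all }j\in[m]\}\ \cup\bigcup_{\ell\in[M]}\{x\mid w_\ell^\top x\ge\Gamma_\ell\}.
$$

**Definition 1** Let $Q\subseteq\mathcal P$ be compact and convex. A *lifted recycled inequality* for $Q$ is a linear inequality that is valid for $Q\cap T(u)$ for some $u$. The *recycling closure* of $Q$ is

$$
\operatorname{REC}(Q)=\bigcap_u\operatorname{conv}(Q\cap T(u)).
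$$

We write $\operatorname{REC}^t(Q)$ for the result of $t$ rounds.

The closure is again compact and convex. Proposition 1 gives $\mathcal P^{\rm BIL}\subseteq T(u)$, and thus $\operatorname{conv}(\mathcal P^{\rm BIL})\subseteq\operatorname{REC}^t(\mathcal P)$ for all $t$.

The definition includes the plain rule. If (3) is valid for $Q$, replace $u_j$ by $\lambda u_j$ with $\lambda<1$ and set the other vectors to zero. Then only the first part of $T(u)$ meets $Q$. Letting $\lambda\to1$ shows that (4) holds on $\operatorname{REC}(Q)$.

## 3 Recycling around a reference point

We measure distances by the relative entropy of the first $n$ coordinates,

$$
D(x\|y)=\sum_{i\in[n]}\Big(x_i\ln\frac{x_i}{y_i}-x_i+y_i\Big)\ge0 .
$$

A term with $x_i=0$ equals $y_i$, and a term with $x_i>0=y_i$ is infinite. Let $q=(k/n,\dots,k/n)\in\mathbb R^n$. Since $x_i\le1$ and $x([n])\le k$, we have

$$
D(x\|q)\le k\ln(n/k)+k=H\qquad\forall x\in\mathcal P.\tag{5}
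$$

If $D(x\|y)$ is finite and $y_i'=f_iy_i$ with $f_i>0$, then

$$
D(x\|y)-D(x\|y')=\sum_{i\in[n]}x_i\ln f_i-\sum_{i\in[n]}(f_i-1)y_i.\tag{6}
$$

We call this difference the *gain* of the update. Increasing an entry of $y$ by $t\ge0$ increases $D(x\|y)$ by at most $t$, which will allow us to round reference points up.

**Lemma 1** *Let $D(x\|y)<\infty$, $w\in[0,1]^n$, $G>0$ and $\delta\in(0,1)$. Assume $w^\top y\le G$ and $|w^\top x-w^\top y|\ge\delta G$. Let $\sigma$ be the sign of $w^\top x-w^\top y$. Then the update $y_i'=(1+\sigma\delta w_i)y_i$ has gain at least $\delta^2G/3$.*

*Proof* Put $t=\sigma\delta$. Concavity gives $\ln(1+tw_i)\ge w_i\ln(1+t)$. By (6), the gain is at least

$$
\ln(1+t)\,(w^\top x-w^\top y)-\big(t-\ln(1+t)\big)w^\top y\ \ge\ G\big((1+t)\ln(1+t)-t\big).
$$

The last expression is at least $Gt^2/3$ for $|t|<1$. □

For a *reference point* $y\in\mathbb R^n_{\ge0}$, we choose optimal solutions $u_j$ and $z$ of the programs (1) and (2) for $F_j^{\varepsilon/2}(y)$, $j\in[m]$. We denote them by $u(y)$ and $z(y)$, and define $w_\ell$ from $u(y)$ as in Sect. 2. Complementary slackness gives

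$$
w_\ell^\top y\le(1-\varepsilon/2)\Gamma_\ell,\quad\text{with equality if }z_\ell>0,\tag{7}
$$

and

$$
\Big(\hat a_{ji}-\sum_{\ell\in B_j}d_{\ell i}z_\ell\Big)^+=\Big(\hat a_{ji}-\sum_{\ell\in B_j}d_{\ell i}z_\ell\Big)u_{ji}\tag{8}
$$

whenever $y_i>0$. If $y_i=0$, then $u_{ji}$ is arbitrary, and we choose it such that (8) holds as well.

**Definition 2** A point $x\in\mathcal P$ is *close* to $y$ if $|w_\ell^\top x-w_\ell^\top y|<\varepsilon\Gamma_\ell/2$ for all $\ell\in[M]$.

**Lemma 2** *Let $x\in\mathcal P$, $u=u(y)$ and $z=z(y)$.*

*(a) If $x$ is close to $y$, then $w_\ell^\top x<\Gamma_\ell$ for all $\ell\in[M]$, and*

$$
F_j^\varepsilon(x)\le L_j^\varepsilon(z,x)\le\sum_{i\in[n]}\hat a_{ji}u_{ji}x_i\le F_j(x)\qquad\forall j\in[m].
$$

*(b) If $x$ is not close to $y$ and $D(x\|y)<\infty$, then one of the $2M$ updates $y_i'=(1\pm\varepsilon w_{\ell i}/2)y_i$ has gain at least $\varepsilon^2\Gamma/12$. In particular, $D(x\|y)\ge\varepsilon^2\Gamma/12$.*

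*Proof* (a) Closeness and (7) give $w_\ell^\top x<\Gamma_\ell$. Thus $u_j$ is feasible in the program for $F_j(x)$, which proves the last inequality. The first one is weak duality. By (8),

$$
L_j^\varepsilon(z,x)=\sum_{i\in[n]}\hat a_{ji}u_{ji}x_i+\sum_{\ell\in B_j}z_\ell\big((1-\varepsilon)\Gamma_\ell-w_\ell^\top x\big).
$$

If $z_\ell>0$, then closeness and (7) give $w_\ell^\top x>(1-\varepsilon)\Gamma_\ell$. Hence the second sum is not positive.

(b) Take an index $\ell$ that violates Definition 2 and apply Lemma 1 with $w=w_\ell$, $G=\Gamma_\ell$ and $\delta=\varepsilon/2$. □

Closeness is tested only by knapsack functions with coefficients in $[0,1]$. For this reason, the sizes and signs of the coefficients in ROB do not enter our bounds.

## 4 Strength of iterated recycling

We now show that the rule of Definition 1 is complete, at a rate that does not depend on the number of constraints or budgets. Let $v_t$ be the minimum of $c^\top x$ over $\operatorname{REC}^t(\mathcal P)$, with $v_t=\infty$ if this set is empty.

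**Theorem 1** *Let $r=\lceil24R\rceil$. If $\mathcal P_\varepsilon^{\rm BIL}$ is empty, then so is $\operatorname{REC}^r(\mathcal P)$. Otherwise,*

$$
\big(v_\varepsilon^{\rm BIL}-v_{t+r}\big)^+\le\tfrac12\big(v_\varepsilon^{\rm BIL}-v_t\big)^+\tag{9}
$$

*holds for every objective $c$ and every $t\ge0$. Moreover,*

$$
\bigcap_{t\ge0}\operatorname{REC}^t(\mathcal P)=\operatorname{conv}(\mathcal P^{\rm BIL}).
$$

*Proof* Let $Q\subseteq\mathcal P$ be compact and convex. We claim that every $x\in\operatorname{REC}^r(Q)$ is a convex combination of points of $Q$ in which the points of $\mathcal P_\varepsilon^{\rm BIL}$ have total weight at least $1/2$.

We construct a martingale $X_0=x,X_1,\dots,X_r$ with finitely many values and $X_s\in\operatorname{REC}^{r-s}(Q)$. If $X_s\in\mathcal P_\varepsilon^{\rm BIL}$, put $X_{s+1}=X_s$. Otherwise, let $y$ consist of the first $n$ coordinates of $X_s$. By Definition 1, $X_s$ is a convex combination of points in $\operatorname{REC}^{r-s-1}(Q)\cap T(u(y))$. Draw $X_{s+1}$ according to this combination. A coordinate $i\in[n]$ that is zero in $X_s$ remains zero, so $D(X_{s+1}\|X_s)$ is finite.

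Suppose that the drawn point is close to $y$. By Lemma 2(a), it satisfies all inequalities (3) strictly. Since it lies in $T(u(y))$, it satisfies all inequalities (4). Lemma 2(a) then shows that it belongs to $\mathcal P_\varepsilon^{\rm BIL}$. With Lemma 2(b), we conclude

$$
X_{s+1}\notin\mathcal P_\varepsilon^{\rm BIL}\quad\Longrightarrow\quad D(X_{s+1}\|X_s)\ge\varepsilon^2\Gamma/12.
$$

Given $X_s$, the difference $D(X_{s+1}\|q)-D(X_{s+1}\|X_s)$ is affine in $X_{s+1}$. Its conditional expectation is therefore $D(X_s\|q)$. The process never leaves $\mathcal P_\varepsilon^{\rm BIL}$ once it has entered. Summing over $s$ and using (5) thus yields

$$
H\ge\sum_{s=0}^{r-1}\mathbb E\,D(X_{s+1}\|X_s)\ge r\,\frac{\varepsilon^2\Gamma}{12}\Pr[X_r\notin\mathcal P_\varepsilon^{\rm BIL}]\ge2H\Pr[X_r\notin\mathcal P_\varepsilon^{\rm BIL}].
$$

Since $\mathbb EX_r=x$, the claim follows. For $Q=\mathcal P$, it gives the statement on empty sets. For $Q=\operatorname{REC}^t(\mathcal P)$, it gives (9).

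Finally, let $x$ belong to all iterated closures. Then every $\mathcal P_\varepsilon^{\rm BIL}$ is non-empty, and (9) gives $c^\top x\ge v_\varepsilon^{\rm BIL}$ for all $c$ and $\varepsilon$. As $\varepsilon\to0$, these compact sets decrease to $\mathcal P^{\rm BIL}$, because $(1-\varepsilon)F_j\le F_j^\varepsilon\le F_j$. Hence $\mathcal P^{\rm BIL}\ne\emptyset$ and $c^\top x\ge v^{\rm BIL}$ for all $c$. This proves $x\in\operatorname{conv}(\mathcal P^{\rm BIL})$. The reverse inclusion was shown in Sect. 2. □

For fixed $\varepsilon\le 1/4$ and $k=n$, the number of rounds has the right order. The proof follows the cropped cube argument of Chvátal, Cook and Hartmann [23].

**Proposition 2** *In Example 1 with $\varepsilon\le1/4$, at least $n/(16\Gamma)$ rounds are needed to halve the gap to the bilinear bound for the lowered budgets.*

*Proof* For $\xi\in\{0,\frac12,1\}^m$, let $x^\xi$ have the value $\xi_j$ on $S_j$. Let $h$ be the number of entries of $\xi$ equal to $1/2$. We show by induction that $(x^\xi,s)\in\operatorname{REC}^t(\mathcal P)$ whenever $0\le s\le h/2-t$. This is clear for $t=0$.

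Let $t\ge1$. By induction, the point lies in $\operatorname{REC}^{t-1}(\mathcal P)$, and it remains there if up to two entries of $\xi$ are rounded to $0$ or $1$. Fix $u$ and let $J=\{j\mid\xi_j>0,\ u_j(S_j)>\Gamma\}$. These are exactly the constraints for which $x^\xi$ violates (4). Any point with value $1$ on a set $S_j$ with $j\in J$ violates (3) and hence lies in $T(u)$.

If $J$ is empty or contains an index with $\xi_j=1$, then our point lies in $T(u)$. Otherwise, it is the midpoint of two points of $T(u)$. For $|J|=1$, round the entry in $J$ up and down. For $|J|\ge2$, round two entries in $J$ to $(1,0)$ and to $(0,1)$. This completes the induction.

The bound is thus $m/2$ initially and at least $m/2-t$ after $t$ rounds. On $\mathcal P_\varepsilon^{\rm BIL}$, every $\xi_j$ is zero or at least $1-\varepsilon$, so $s\le m/4$. Halving the gap requires $t\ge m/8=n/(16\Gamma)$. □

## 5 Reducing to nominal problems

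In Theorem 1, the reference points depend on the point under consideration. We can also compute a sufficient set of reference points in advance.

**Theorem 2** *There is a set $Z\subseteq\mathbb R^M_{\ge0}$ with $|Z|\le(2M)^{24R+1}$ such that every $x\in\mathcal P$ has a vector $z\in Z$ with*

$$
F_j^\varepsilon(x)\le L_j^\varepsilon(z,x)\le F_j(x)\qquad\forall j\in[m].
$$

*In particular,*

$$
\mathcal P^{\rm BIL}\subseteq\bigcup_{z\in Z}\mathcal P_\varepsilon^{\rm NOM}(z)\subseteq\mathcal P_\varepsilon^{\rm BIL}.\tag{10}
$$

*The set depends only on the deviations, the uncertainty sets, $k$, $\Gamma$ and $\varepsilon$. For rational data, it can be computed in time $(2M)^{O(R)}$ times a polynomial in the input size.*

*Proof* Build a tree of reference points with root $q$. The children of $y$ are the $2M$ updates from Lemma 2(b), with every entry rounded up to a multiple of $\varepsilon^2\Gamma/(24n)$. Let $Z$ consist of the vectors $z(y)$ for all nodes of depth at most $24R$. There are at most $(2M)^{24R+1}$ such nodes. Because of the rounding, their encoding length is polynomial in the input size and the depth.

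Fix $x\in\mathcal P$ and start at the root. All reference points are positive, and rounding costs at most $\varepsilon^2\Gamma/24$. As long as $x$ is not close to the current node, Lemma 2(b) therefore provides a child that reduces $D(x\|y)$ by at least $\varepsilon^2\Gamma/24$. By (5), this happens at most $24R$ times. Thus $x$ is close to a node of depth at most $24R$, and Lemma 2(a) applies. □

This gives counterparts of the results of Bertsimas and Sim and of Atamtürk.

**Corollary 1**

*(a) If ROB is feasible, then solving $|Z|$ nominal problems yields a solution that costs at most the optimum of ROB and is robust for the budgets $(1-\varepsilon)\Gamma_\ell$.*

*(b) If $\mathcal P$ is described by $N$ inequalities, then some polytope $Q$ with $\operatorname{conv}(\mathcal P^{\rm BIL})\subseteq Q\subseteq\operatorname{conv}(\mathcal P_\varepsilon^{\rm BIL})$ has an extended formulation with at most $|Z|(N+m+1)$ inequalities.*

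*(c) Let $m=1$, $c\ge0$, and let $X\subseteq\{0,1\}^n$ consist of vectors with at most $k$ ones. An $\alpha$-approximation algorithm for minimizing non-negative linear functions over $X$ yields, with $|Z|$ calls, an $\alpha/(1-\varepsilon)$-approximation for $\min_{x\in X}c^\top x+F_1(x)$.*

*Proof* For (a), impose integrality in (10) and take the best nominal solution. For (b), apply Balas' formulation [22] to the union in (10).

For (c), approximately minimize $c^\top x+L_1^\varepsilon(z,x)$ for each $z\in Z$. These functions have non-negative coefficients and constant terms. By Theorem 2, the best value found is at most $\alpha$ times the robust optimum. It is also at least $1-\varepsilon$ times the robust cost of the corresponding solution, since $L_1^\varepsilon(z,\cdot)\ge(1-\varepsilon)F_1$. □

In part (a), the budgets are the only quantities that are relaxed. There is no loss in the objective and no violation of the nominal constraints.

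## 6 Lower bounds for all formulations

We next show that the exponent in Theorem 2 is optimal up to an absolute constant. The *size* of a linear extended formulation is its number of inequalities, and that of a semidefinite one is the order of its matrix. For a graph $G$, let $\alpha(G)$ be its stability number. We use the following case of [21, Main Theorem 4], with approximation factor two.

**Lemma 3** (Pelleriti and Pokutta [21]) *There are constants $c_0>0$, $\Delta$ and $\nu_0$ such that for every $\nu\ge\nu_0$ some graph $G$ on $[\nu]$ of maximum degree at most $\Delta$ has the following property. If a set contains the incidence vectors of all stable sets and its points $\chi$ satisfy $\chi(V)\le2\alpha(G[V])$ for all $V\subseteq[\nu]$, then each of its linear or semidefinite extended formulations has size at least $e^{c_0\nu}$.*

**Theorem 3** *There are absolute constants $\varepsilon_0,\gamma>0$ with the following property. Assume*

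$$
\varepsilon\le\varepsilon_0,\qquad m\ge R^2,\qquad 2^{1/\varepsilon^2}\log_2m\le\Gamma\le k/8 .
$$

*Then each of the statements below holds for some instance with at most $m$ uncertain constraints, classical budgets $\Gamma$, deviations in $\{0,1\}$, at most $n$ uncertain variables summing to at most $k$, and $O(n+m)$ variables and constraints in total.*

*(a) Covering the feasible solutions of ROB by convex subsets of $\mathcal P_\varepsilon^{\rm BIL}$ requires at least $m^{\gamma R}$ sets.*

*(b) If $Q\subseteq\operatorname{conv}(\mathcal P_\varepsilon^{\rm BIL})$ contains the feasible solutions of ROB, then every linear or semidefinite extended formulation of $Q$ has size at least $m^{\gamma R}$.*

*Proof* We construct $\nu=\Omega(R\log m)$ continuous variables that the uncertain constraints force to be almost integral. The encoding by majorities is the one used for classical random access codes [24].

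*Parameters.* Choose $\tau\in(0,1/4]$ with $\tau\ln(e/\tau)\le c_0/2$, and put $\eta=\tau/(\Delta+1)$. Choose $\varepsilon_0$ such that $\eta^2/(192\varepsilon_0^2)\ge\max\{1,\nu_0,2/c_0\}$. Let $h$ be the largest odd integer with $h\le\eta^2/(64\varepsilon^2)$. Then $h\ge\eta^2/(192\varepsilon^2)$. Put

$$
K=\Big\lfloor\frac{k}{8\Gamma}\Big\rfloor,\qquad f=\Big\lfloor\log_2\frac{2n}{k}\Big\rfloor,\qquad g=\Big\lfloor\frac{\log_2m}{2}\Big\rfloor,\qquad \nu=Khfg .
$$

Each of the three floors is at least one, and thus at least half its argument. Hence $\nu=\Omega(R\log m)$ with an absolute constant. We also have $Khf\le R\le\sqrt m$ and $\nu\ge\max\{\nu_0,2/c_0\}$.

For uniformly random $\pi\in\{\pm1\}^h$, let

$$
\lambda=\mathbb E\Big[\pi_1\operatorname{sign}\Big(\sum_{t\in[h]}\pi_t\Big)\Big]=2^{-(h-1)}\binom{h-1}{(h-1)/2}\ge\frac1{2\sqrt h}.
$$

Let $N$ be the smallest multiple of $2^hg$ with $N(1+\lambda)/2\ge\Gamma+1$. Since $h\le1/(64\varepsilon^2)$, we have $2^h\le\varepsilon2^{1/\varepsilon^2}$, and thus $2^hg+1\le2^h\log_2m\le\varepsilon\Gamma$. It follows that

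$$
\Gamma+1\le N(1+\lambda)/2\le(1+\varepsilon)\Gamma,\qquad\Gamma\le N\le4\Gamma.\tag{11}
$$

*The instance.* We take $K$ disjoint copies of the following block. A block has $N$ *slots*. Each slot $o$ has a type $(\pi(o),r(o))\in\{\pm1\}^h\times[g]$, and all types occur equally often. The slot contains binary variables $x_{o,s}$ for $s\in\{\pm1\}^f$, with $\sum_sx_{o,s}=1$. These are the only variables with uncertain coefficients. Over all blocks, they sum to $KN\le k/2$, and there are $KN2^f\le n$ of them.

For every $(t,l)\in[h]\times[f]$, the block contains continuous variables $\xi_{t,l,r}\in[-1,1]$, $r\in[g]$, with

$$
\lambda\,\xi_{t,l,r}=\frac gN\sum_{o:\,r(o)=r}\ \sum_s\pi(o)_t\,s_l\,x_{o,s}.\tag{12}
$$

It also contains binary variables $v_{t,l,\sigma}$ for $\sigma\in\{\pm1\}^g$, with $\sum_\sigma v_{t,l,\sigma}=1$. Let $S_{t,l,\sigma}=\{(o,s)\mid\pi(o)_ts_l=\sigma_{r(o)}\}$. From (12), we obtain

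$$
x(S_{t,l,\sigma})=\frac N2\Big(1+\frac\lambda g\sum_{r\in[g]}\sigma_r\xi_{t,l,r}\Big).\tag{13}
$$

For each $(t,l,\sigma)$, we add the uncertain constraint

$$
v_{t,l,\sigma}-x(S_{t,l,\sigma})+\min\{\Gamma,x(S_{t,l,\sigma})\}\le0,\tag{14}
$$

whose deviations are one on $S_{t,l,\sigma}$ and zero elsewhere. There are $Khf2^g\le m$ such constraints. Let $\xi\in[-1,1]^\nu$ collect the continuous variables of all blocks, and note that $\nu\le m$.

*Every $\xi\in\{\pm1\}^\nu$ extends to a feasible solution of ROB.* In a slot of type $(\pi,r)$, select the variable with $s_l=\operatorname{sign}(\sum_t\pi_t\xi_{t,l,r})$ for all $l\in[f]$. Then (12) holds by the definition of $\lambda$. Set $v_{t,l,\sigma}=1$ for $\sigma=(\xi_{t,l,r})_{r\in[g]}$. For this $\sigma$, (11) and (13) give $x(S_{t,l,\sigma})\ge\Gamma+1$, so (14) holds. For all other $\sigma$, it holds trivially.

*Every point of $\mathcal P_\varepsilon^{\rm BIL}$ satisfies*

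$$
\sum_{i\in[\nu]}(1-|\xi_i|)\le\eta\nu.\tag{15}
$$

Fix a block and a pair $(t,l)$, and choose $\sigma$ with $v_{t,l,\sigma}>0$. Constraint (14) with the lowered budget implies $x(S_{t,l,\sigma})>(1-\varepsilon)\Gamma$. By (11) and (13),

$$
\frac{N\lambda}{2g}\sum_{r\in[g]}(1-\sigma_r\xi_{t,l,r})<2\varepsilon\Gamma\le2\varepsilon N.
$$

Hence $\sum_r(1-|\xi_{t,l,r}|)\le4\varepsilon g/\lambda\le8\varepsilon\sqrt h\,g\le\eta g$. Summing proves (15).

*Part (a).* Suppose that a convex subset of $\mathcal P_\varepsilon^{\rm BIL}$ contains the solutions of two sign vectors. Applying (15) to their midpoint shows that they differ in at most $\eta\nu\le\nu/4$ positions. By Hoeffding's inequality, a Hamming ball of radius $\nu/4$ contains at most $2^\nu e^{-\nu/8}$ sign vectors. Thus at least $e^{\nu/8}$ sets are needed.

*Part (b).* Take the graph $G$ from Lemma 3 and add $\xi_i+\xi_{i'}\le0$ to $\mathcal P$ for each edge $\{i,i'\}$. Put $\chi_i=(1+\xi_i)/2$. Every stable set still gives a feasible solution of ROB. For a point of $\mathcal P_\varepsilon^{\rm BIL}$, the set $\{i\mid\xi_i>0\}$ is stable. By (15), its incidence vector has $\ell_1$-distance at most $\eta\nu/2$ from $\chi$. Therefore

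$$
\chi(V)\le\alpha(G[V])+\eta\nu/2\qquad\forall V\subseteq[\nu]
$$

holds on $\operatorname{conv}(\mathcal P_\varepsilon^{\rm BIL})$, and thus on $Q$.

If $|V|\ge\tau\nu$, then $\alpha(G[V])\ge|V|/(\Delta+1)\ge\eta\nu$, so $\chi(V)\le2\alpha(G[V])$ holds on $Q$. For every smaller set $V$, add the inequality $\chi(V)\le\alpha(G[V])$ to the formulation. This increases its size by at most $(e/\tau)^{\tau\nu}\le e^{c_0\nu/2}$. Lemma 3 applies to the projection onto $\chi$. Hence the original size is at least $e^{c_0\nu}-e^{c_0\nu/2}\ge e^{c_0\nu/2}$. □

Part (a) only needs $\eta\le1/4$ and does not depend on Lemma 3. For example, take $m=n=k$, a small fixed $\varepsilon$, and budgets of order $\sqrt{n\log n}$. Corollary 1(b) and Theorem 3(b) then determine the worst-case formulation size as $2^{\Theta(\sqrt{n\log n})}$ for instances of polynomial size.

## 7 Removing the dependence on the number of constraints

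The base $2M$ in Theorem 2 arises because we do not know which knapsack function separates an optimal solution from the reference point. For the bilinear bound, dual multipliers allow us to find a suitable one at random. In exchange, we scale the deviations instead of lowering the budgets. This is a weaker guarantee, since $(1-\varepsilon)F_j\le F_j^\varepsilon$.

**Theorem 4** *Let the budgets be classical and the data rational. There is a randomized algorithm that solves $2^{O(R)}$ linear programs, each consisting of $\mathcal P$ and $m$ further inequalities, and runs in time $2^{O(R)}$ times a polynomial in the input size. If $\mathcal P^{\rm BIL}\neq\emptyset$, then with probability at least $1/2$ it returns $x\in\mathcal P$ and $z\ge0$ with*

$$
c^\top x\le v^{\rm BIL},\qquad a_j^\top x+(1-\varepsilon)L_j(z,x)\le b_j\quad\forall j\in[m].
$$

We first split the constraints into *layers*. Let $\tau_1<\tau_2<\cdots$ be the distinct positive deviations of constraint $j$, and let $\tau_0=0$. Each value $\tau_t$ with $t\ge1$ defines a layer $e$ with

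$$
S_e=\{i\mid\hat a_{ji}\ge\tau_t\},\qquad\alpha_e=\tau_t-\tau_{t-1},\qquad\Gamma_e=\Gamma_j.
$$

Let $E_j$ be the set of these layers. Solving (1) greedily gives $F_j(x)=\sum_{e\in E_j}\alpha_e\min\{\Gamma_e,x(S_e)\}$.

Given a reference point $y>0$, we call a layer *full* if $y(S_e)\ge\Gamma_e$ and *open* otherwise. Put $\phi_e(x)=\Gamma_e$ for full layers and $\phi_e(x)=x(S_e)$ for open ones. Since the layers of a constraint are nested, the function $L_j^y=\sum_{e\in E_j}\alpha_e\phi_e$ equals $L_j(z,\cdot)$ for some $z_j\in\{\tau_0,\tau_1,\dots\}$. We solve

$$
\mathrm{LP}(y):\qquad\min\{c^\top x\mid x\in\mathcal P,\ a_j^\top x+(1-\varepsilon)L_j^y(x)\le b_j\ \forall j\in[m]\}
$$

and pass its multipliers to the following procedure. We put $\delta=\varepsilon/4$ and $\beta=36/(\delta^2\Gamma)$.

**Algorithm 1:** Random update of the reference point.

*Input:* a reference point $y>0$ and multipliers $\mu\in\mathbb R^m_{\ge0}$. *Output:* a reference point $y'>0$.

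1. Put $\omega_e=\mu_j\alpha_e$ for $e\in E_j$. Let $g_i$ be the sum of $\omega_e$ over all open layers with $i\in S_e$.
2. If $y(\{i\mid g_i>0\})\ge\delta\Gamma$, choose $\theta>0$ such that $w_i=\min\{1,g_i/\theta\}$ satisfies $w^\top y=\delta\Gamma$. Otherwise, let $\theta=0$ and let $w$ be the incidence vector of $\{i\mid g_i>0\}$.
3. Let $I=\{i\mid g_i\le\theta\}$. Put $s_e=\Gamma_e$ for full layers and $s_e=y(S_e\cap I)$ for open ones. Let $W=\sum_e\omega_es_e$.
4. Perform one of the following moves, each with probability $1/3$.
   - Multiply every $y_i$ by $1+w_i/2$.
   - Multiply every $y_i$ by $1-w_i/2$.
   - If $W>0$, draw a layer $e$ with probability $\omega_es_e/W$. If it is full, multiply $y$ by $1-\delta$ on $S_e$. If it is open, multiply $y$ by $1+\delta\Gamma_e/s_e$ on $S_e\cap I$.
5. Round every entry up to a multiple of $1/(4\beta n)$ and return the result.

A useful layer may have a small probability of being drawn. The next lemma shows that its gain is then correspondingly large.

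**Lemma 4** *Let $x\in\mathcal P$ satisfy $\sum_j\mu_jF_j(x)<(1-\varepsilon)\sum_j\mu_jL_j^y(x)$. Then*

$$
\mathbb E\exp\big(-\beta D(x\|y')\big)\ge2\exp\big(-\beta D(x\|y)\big).
$$

*Proof* Let $A$ be the gain of step 4. Step 5 increases $D$ by at most $1/(4\beta)$, and $3\exp(-1/4)>2$. It thus suffices to show $\mathbb E\exp(\beta A)\ge3$.

First assume $|w^\top x-w^\top y|\ge\delta\Gamma/2$. By Lemma 1 with $G=\delta\Gamma$ and step size $1/2$, one of the first two moves has gain at least $\delta\Gamma/12$. Hence $\mathbb E\exp(\beta A)\ge\exp(3/\delta)/3\ge3$.

Now assume $|w^\top x-w^\top y|<\delta\Gamma/2$. Put

$$
\Lambda=\sum_j\mu_jL_j^y(x)=\sum_{e\text{ full}}\omega_e\Gamma_e+g^\top x ,
$$

which is positive by hypothesis. We have

$$
x([n]\setminus I)\le\tfrac32\delta\Gamma\qquad\text{and}\qquad W\le2\Lambda.\tag{16}
$$

The first inequality holds because $w_i=1$ outside $I$ and $w^\top y\le\delta\Gamma$. For the second, note that the open layers contribute $\sum_{i\in I}g_iy_i$ to $W$. This sum is zero if $\theta=0$. Otherwise, it is at most $\theta w^\top y\le2\theta w^\top x\le2g^\top x$.

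Define the *excess* of a layer as

$$
\rho_e=(1-3\delta)\phi_e(x)-\min\{\Gamma_e,x(S_e)\}.
$$

By hypothesis, $\sum_e\omega_e\rho_e>(\varepsilon-3\delta)\Lambda=\delta\Lambda$. Let $A_e$ be the gain of the third move when $e$ is drawn. We claim that every layer with $\rho_e>0$ satisfies $s_e>0$ and

$$
s_e\exp(\beta A_e)\ge\tfrac12\beta\delta\Gamma\rho_e.\tag{17}
$$

If $e$ is full, then $s_e=\Gamma_e\ge\Gamma$ and $\rho_e=(1-3\delta)\Gamma_e-x(S_e)$. By (6),

$$
A_e=x(S_e)\ln(1-\delta)+\delta y(S_e)\ge\frac{\delta}{1-\delta}\big((1-\delta)\Gamma_e-x(S_e)\big)\ge\delta\rho_e.
$$

Thus (17) follows from $\exp(t)\ge t$.

If $e$ is open, then $x(S_e)>\Gamma_e$ and $\rho_e=(1-3\delta)x(S_e)-\Gamma_e$. By (16),

$$
x(S_e\cap I)-(1+\delta)\Gamma_e\ge x(S_e)-\Gamma_e-\tfrac52\delta\Gamma_e\ge\rho_e>0.
$$

In particular, $S_e\cap I\ne\emptyset$, so $s_e>0$. Put $\kappa=\Gamma_e/s_e$, which exceeds one because $e$ is open. Concavity of the logarithm gives

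$$
\ln(1+\delta\kappa)=\ln(1+\delta)+\ln\frac{1+\delta\kappa}{1+\delta}\ge\frac{\delta}{1+\delta}(1+\ln\kappa).
$$

By (6), we obtain

$$
A_e=x(S_e\cap I)\ln(1+\delta\kappa)-\delta\Gamma_e\ge\frac\delta2\big(\Gamma\ln\kappa+\rho_e\big).
$$

Since $\beta\delta\Gamma/2\ge1$, it follows that $\exp(\beta A_e)\ge\kappa\beta\delta\rho_e/2$. Multiplying by $s_e$ proves (17).

Some layer has $\omega_e\rho_e>0$, so $W>0$. By (16) and (17), the third move alone contributes

$$
\mathbb E\exp(\beta A)\ge\frac1{3W}\sum_{e:\,\rho_e>0}\omega_es_e\exp(\beta A_e)\ge\frac{\beta\delta\Gamma}{6W}\,\delta\Lambda\ge\frac{\beta\delta^2\Gamma}{12}=3.\qquad\square
$$

*Proof of Theorem 4* A *run* starts at $y=q$ and performs $T=\lceil2\beta H\rceil+1$ updates. At every reference point, it solves $\mathrm{LP}(y)$. It calls Algorithm 1 with optimal multipliers of the $m$ added inequalities, or with Farkas multipliers if the program is infeasible. We perform $\lceil2\exp(\beta H)\rceil$ independent runs and return the best LP solution found, together with its vector $z$.

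As $\beta H=576R$, we solve $2^{O(R)}$ linear programs. A move multiplies $y([n])$ by at most $3/2$ or increases it by at most $\max_j\Gamma_j$. Together with step 5, this keeps all encoding lengths polynomial in the input size and $T$.

Let $x^*\in\mathcal P^{\rm BIL}$ attain $v^{\rm BIL}$. Call $y$ *good* if $\mathrm{LP}(y)$ is feasible with value at most $v^{\rm BIL}$. If $y$ is not good, then LP duality or Farkas' lemma gives

$$
\sum_j\mu_j\big(a_j^\top x^*+(1-\varepsilon)L_j^y(x^*)-b_j\big)>0.
$$

Since $a_j^\top x^*+F_j(x^*)\le b_j$, Lemma 4 applies to $x^*$.

Put $\Psi(y)=\exp(-\beta D(x^*\|y))\le1$. Let $P_t(y)$ be the probability of reaching a good point from $y$ within $t$ updates. We show $P_t(y)\ge\Psi(y)-2^{-t}$ by induction. This is clear if $t=0$, if $y$ is good, or if the right-hand side is negative. In the remaining case,

$$
P_t(y)\ge\mathbb E\Psi(y')-2^{-(t-1)}\ge2\big(\Psi(y)-2^{-t}\big)\ge\Psi(y)-2^{-t}.
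$$

By (5), a run succeeds with probability at least $\exp(-\beta H)-2^{-T}\ge\exp(-\beta H)/2$. Hence all runs fail with probability at most $\exp(-1)<1/2$. □

The exponential dependence on $R$ is unlikely to be avoidable.

**Example 2** Take a 3-CNF formula with $m$ variables and the uncertain constraints of Example 1, with $\Gamma$ polynomially bounded in $m$. Let $\mathcal P\subseteq[0,1]^n$ require for each clause that the values of its literals, $\xi_j$ or $1-\xi_j$, sum to at least one. A satisfying assignment gives a point of $\mathcal P^{\rm BIL}$.

Conversely, for $\varepsilon=1/4$, every point returned by the algorithm has $\xi_j=0$ or $\xi_j\ge3/4$ for each $j$. Every clause has a literal of value at least $1/3$, so rounding $\xi$ satisfies the formula. With $k=n$, we have $R=32m$. Hence replacing $2^{O(R)}$ by $2^{o(R)}$ in the running time would refute the randomized exponential time hypothesis [25].

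If $\Gamma$ is a constant fraction of $k$ and $\varepsilon$ is fixed, then $2^{O(R)}=(en/k)^{O(1)}$. We close with two consequences for integer problems.

**Corollary 2** *Fix $\varepsilon$, let $c\ge0$, and let all budgets be classical and at least a fixed fraction of $k$. The following can be achieved with constant probability.*

*(a) For $X\subseteq\{0,1\}^n$ with at most $k$ ones per vector, $\min_{x\in X}c^\top x+\sum_{j\in[m]}F_j(x)$ can be approximated within $1/(1-\varepsilon)$ by solving $n^{O(1)}$ linear problems over $X$, independently of $m$.*

*(b) Let ROB be a feasible problem over the bases of a matroid of rank $k$ on $[n]$, given by an independence oracle and a linear extended formulation $\mathcal P$ of its base polytope. Assume $a_{ji}\ge0$ and $a_{ji}+\hat a_{ji}\le\varepsilon^2b_j/(3\ln(4m/\varepsilon))$. Then one can find in polynomial time a base of cost at most $1+\varepsilon$ times the robust optimum whose worst-case left-hand sides are at most $\frac{1+\varepsilon}{1-\varepsilon}b_j$.*

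*Proof* (a) Replace $\mathrm{LP}(y)$ by $\min_{x\in X}c^\top x+(1-\varepsilon)\sum_jL_j^y(x)$ and use $\mu\equiv1$. If this value is at most the robust optimum, then the minimizer is the required approximation. Otherwise, Lemma 4 applies to an optimal solution. The proof of Theorem 4 carries over.

(b) Let $(x,z)$ be as in Theorem 4. The affine function $a_j^\top x+L_j(z,x)$ bounds the worst-case left-hand side from above. It has a non-negative constant term, coefficients in $[0,a_{ji}+\hat a_{ji}]$, and value at most $b_j/(1-\varepsilon)$ at $x$.

Swap rounding [26] produces a random base with marginals $x$ for which non-negative linear functions obey the Chernoff bounds. Thus each of our functions exceeds $\frac{1+\varepsilon}{1-\varepsilon}b_j$ with probability at most $\varepsilon/(4m)$. By Markov's inequality, the cost is at most $(1+\varepsilon)c^\top x$ with probability at least $\varepsilon/2$. One rounding therefore succeeds with probability at least $\varepsilon/4$, and $O(1/\varepsilon)$ repetitions suffice. □

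## 8 Conclusions

Once a small relative change of the budgets is allowed, the effort of handling many uncertain constraints is controlled by $R=k\ln(en/k)/(\varepsilon^2\Gamma)$. Up to constants, this quantity bounds the number of lifted recycling rounds that halve the gap. In the range of Theorem 3, it is also the exact exponent for lists of nominal problems and for linear and semidefinite formulations. For classical budgets and scaled deviations, the number of linear programs needed for the bilinear bound does not depend on the number of constraints.

The results are informative for large budgets only, and the lower bounds show that this cannot be avoided in general. We did not optimize the constants and report no computations. We also do not claim that the closure of Definition 1 can be separated exactly in polynomial time. The proof of Theorem 1 does, however, identify one explicit disjunction for each fractional point, which for classical budgets is found by sorting. Testing the resulting cuts in a solver is a natural next step. It remains open whether Theorem 4 can be derandomized, and whether Theorem 3 already holds for budgets of order $\varepsilon^{-2}\log m$.
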